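\documentclass[10pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Err}{\mathsf{Err}}

\begin{document}

\begin{frontmatter}

\title{Exponential Stability of POD based Model Predictive Control that Learns its Basis in Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear model predictive control (NMPC) of a cubic reaction--advection--diffusion equation in up to three space dimensions with bounded convex control constraints. Predictions come from a proper orthogonal decomposition (POD) model. Its basis is initially empty and is built only from exact measurements of the controlled state, so no full-order problem is ever solved. Assume that the horizon satisfies the standard sufficient condition for stability of full-order NMPC and that the constraints admit a random probing signal. We prove that arbitrarily weak probing, with a sufficiently small POD tolerance, makes the state of the partial differential equation decay exponentially almost surely. With high probability, the numbers of modes, of basis updates and of inaccurate NMPC steps are bounded, up to a constant and a logarithmic factor, by the dimension of the best subspace chosen in hindsight. Probing can be omitted if all Galerkin models satisfy the horizon condition uniformly. An example shows that it cannot be omitted in general.
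\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{S1}

{\em Nonlinear model predictive control} (NMPC) produces a feedback by solving a finite horizon optimal control problem at every sampling time. Without terminal constraints, stability depends on the length of the horizon, and relaxed dynamic programming gives an explicit sufficient condition \cite{GP11,GPSW10}. For semilinear parabolic equations we refer to \cite{AKR21,AR26}. Since the open-loop problems are expensive, they are often replaced by Galerkin models obtained from {\em proper orthogonal decomposition} (POD) \cite{KV01}.

Alla and Volkwein \cite{AV15} asked when such a controller is still stabilizing. They insert the {\em relative} error of the POD model into the horizon condition. This error is shown to be small only if the snapshots come from the very trajectory that is predicted and if the reduced state stays away from zero. A stabilizing controller, however, compares many trajectories and drives the state to zero. It remains to find snapshots for which the relative error is small.

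Later work relies on information from outside the closed loop. For linear parabolic equations, stability is certified by a-posteriori estimators in \cite{DG21,AKV25}, and the basis is built or enriched by full-order solves. For nonlinear systems, the results of \cite{BSWK26,MWPNG26} take a proportional bound on the model error as a hypothesis. Statistical POD \cite{DKS23} samples full-order controlled trajectories and bounds the mean projection error. Combining semilinear receding horizon control with certified reduced models is named as a task for future work in \cite{AR26}. The cheapest snapshots are those that the controlled system, the {\em plant}, produces by itself. They are used for basis updates in the computations of \cite{AFS26}, but we know of no stability theorem for a scheme that has no other data. The difficulty is that these data test the model only along the control which the model itself has proposed.

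We analyze such a scheme for the equation of \cite{AV15}, posed in dimension $d\le3$ with a general bounded control operator and a bounded convex control set. The scheme starts with an empty basis and stores a measured piece of the trajectory whenever its relative projection error exceeds a tolerance $\tau$. It may add a small random signal to the control. We assume that the full state is measured exactly and, as in \cite{AV15}, that the reduced problems are solved globally. The results are as follows.
\begin{itemize}
\item The number $M$ of updates and the POD rank are at most $Ck(\tau)\log(1/\tau)$. Here $k(\tau)$ is the dimension that one would need if the whole closed-loop trajectory were known in advance (Theorem~\ref{Th:updates}). In one space dimension with piecewise constant actuators, this bound is $O(\log^4(1/\tau))$.
\item With weak probing and small $\tau$, the POD model is accurate for a whole ball of controls, which contains the unknown full-order optimal control. With high probability this fails in only $O(NM)$ steps, where $N$ is the horizon (Theorem~\ref{Th:accuracy}).
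\item Consequently, if the plant satisfies the horizon condition, the scheme stabilizes it exponentially with the same horizon, almost surely. The constants are uniform on bounded sets of initial states. After the exceptional steps, the suboptimality estimate of full-order NMPC holds with an arbitrarily small loss (Theorem~\ref{Th:main}). Nothing is assumed about the accuracy or the stabilizability of the reduced models.
\item Probing is not needed for stability if all Galerkin models satisfy the horizon condition uniformly (Theorem~\ref{Th:noprobe}). In general it is needed: without it, the loop can stay at a wrong equilibrium for every horizon, although the POD model reproduces the measurements exactly (Proposition~\ref{Pro:counter}).
\end{itemize}

Several ideas are borrowed. Probing and normalizing signals are classical in adaptive control \cite{IS96}, as is the failure of identification in closed loop \cite{BV79}. Counting updates by a determinant comes from online learning \cite{APS11}. Polynomial inequalities justify random training sets in \cite{CDDN20}. Closest to our method is \cite{LWZ26}, which combines a Remez inequality with a determinant bound for independent samples from a whole finite-dimensional parameter domain. Our samples are infinite-dimensional, are shifted by a feedback that may be discontinuous, and explore only a small neighborhood of that feedback. We handle this by a small-value estimate for holomorphic functions (Lemma~\ref{Lem:probe}), applied on one sampling interval at a time. The estimate is related to the dimension-free inequalities of \cite{CW01,NSV01}, and it uses top-degree coefficients in the spirit of \cite{GM22}.

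Section~\ref{S2} introduces the control system, and Section~\ref{S3} treats NMPC with inexact minimizers. The POD scheme and the main results are in Section~\ref{S4}. Section~\ref{S5} contains examples. The technical proofs are collected in the appendices.

\section{The control system}
\label{S2}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain. We put $H=L^2(\Omega)$ and $V=H^1_0(\Omega)\subset L^6(\Omega)$, with $\langle\varphi,\psi\rangle_V=\int_\Omega\nabla\varphi\cdot\nabla\psi\dd x$. The plant is
\begin{equation}
\label{PDE}
y_t-\theta\Delta y+\beta\cdot\nabla y+\rho(y^3-y)=Bu,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_\circ,
\end{equation}
where $\theta,\rho>0$ and $\beta\in\mathbb R^d$. The operator $B:U\to H$ is linear and bounded on a separable Hilbert space $U$. A control is {\em admissible} if it takes values in a given closed, bounded, convex set $U_{ad}\subset U$ with $0\in U_{ad}$. In \cite{AV15} one has $\Omega=(0,1)$, $\beta=1$, $U=H$, $B=I$ and pointwise bounds on $u$. We write $A=-\theta\Delta$ for the Dirichlet operator in $H$.

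A {\em model space} $X$ is either $V$ or a finite-dimensional subspace of $V$, possibly $\{0\}$. For $y_\circ\in X$ let $y=y^X_{[u,y_\circ]}$ be the $X$-valued function with $y(0)=y_\circ$ and
\begin{equation}
\label{Weak}
\langle y_t,\psi\rangle_H+\theta\langle y,\psi\rangle_V+\langle\beta\cdot\nabla y+\rho(y^3-y),\psi\rangle_H=\langle Bu,\psi\rangle_H\quad\text{for all }\psi\in X.
\end{equation}
For $X=V$ this is \eqref{PDE}, and then we omit the index $X$.

We fix a sampling time $\Delta t>0$, a horizon $N\ge2$ and a weight $\lambda>0$, and set
\[
t_n=n\Delta t,\qquad T=N\Delta t,\qquad\ell(y,u)=\tfrac12\big(\|y\|_H^2+\lambda\|u\|_U^2\big).
\]
The constants $C,c>0$ may depend on these data, on a radius $r$ which bounds the initial state, and on the law of the probing signal introduced below. They never depend on the model space. The next lemma is proved in \ref{AppA}.

\begin{lemma}
\label{Lem:energy}
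For $y_\circ\in X$ and $u\in L^2(0,T;U)$, problem \eqref{Weak} has a unique solution $y\in C([0,T];V)\cap H^1(0,T;H)$. If $\|y_\circ\|_V+\|u\|_{L^2(0,T;U)}\le r$, then
\begin{equation}
\label{Est:V}
\|y\|_{C([0,T];V)}+\|y\|_{H^1(0,T;H)}\le C\big(\|y_\circ\|_V+\|u\|_{L^2(0,T;U)}\big).
\end{equation}
With constants independent of $r$, any two solutions $y$, $\tilde y$ satisfy
\begin{gather}
\label{Est:Lip}
\|y-\tilde y\|_{C([0,T];H)\cap L^2(0,T;V)}\le C\big(\|y_\circ-\tilde y_\circ\|_H+\|B(u-\tilde u)\|_{L^2(0,T;V')}\big),\\
\label{Est:smooth}
\|y(\Delta t)\|_V^2\le C_1\int_0^{\Delta t}\ell(y,u)\dd t.
\end{gather}
\end{lemma}

\section{Nonlinear model predictive control}
\label{S3}

\subsection{The full-order method}

For $j\in\mathbb N\cup\{\infty\}$ and $y_\circ\in X$ we define the cost and the value function by
\[
J^j_X(u;y_\circ)=\int_0^{j\Delta t}\ell\big(y^X_{[u,y_\circ]},u\big)\dd t,\qquad v^j_X(y_\circ)=\inf_{u\text{ admissible}}J^j_X(u;y_\circ).
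\]
At time $t_n$, full-order NMPC minimizes $J^N(\cdot\,;y(t_n))$ and applies the first piece of the minimizer on $[t_n,t_{n+1}]$.

\subsection{Relaxed dynamic programming with inexact minimizers}

We use the criterion of \cite{GPSW10}, which also underlies \cite{AV15}. The stage cost is the integral of $\ell$ over one sampling interval.

\begin{definition}
\label{De:horizon}
The model space $X$ satisfies the {\em horizon condition} with constants $\eta_2,\ldots,\eta_N>1$ if $v^j_X\le\eta_jv^1_X$ on $X$ for $2\le j\le N$ and
\[
\alpha^N:=1-\frac{(\eta_N-1)\prod_{j=2}^N(\eta_j-1)}{\prod_{j=2}^N\eta_j-\prod_{j=2}^N(\eta_j-1)}>0.
\]
For $X=V$ we say that the plant satisfies the horizon condition.
\end{definition}

\begin{remark}
\label{Rem:horizon}
\rm
Suppose that $v_X^\infty(y_\circ)\le\gamma\|y_\circ\|_V^2$ for all $y_\circ\in X$. Then \eqref{Est:smooth} gives $v^j_X\le(1+\gamma C_1)v^1_X$ for every $j$. Hence the horizon condition holds for all $N$ above a threshold which depends only on $\gamma C_1$, and $\alpha^N\to1$ as $N\to\infty$.\hfill$\Diamond$
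\end{remark}

The following estimate is known for exact minimizers \cite{GPSW10}. We include a proof because we need the dependence on the defect $e$. Let $q=\prod_{j=2}^N(1-1/\eta_j)$, so that $\alpha^N=1-(\eta_N-1)q/(1-q)$.

\begin{lemma}
\label{Lem:DPP}
Let $X$ satisfy the horizon condition. If $u$ is admissible and $J_X^N(u;y_\circ)\le v_X^N(y_\circ)+e$, then $y=y^X_{[u,y_\circ]}$ satisfies
\[
v^N_X(y(\Delta t))\le v^N_X(y_\circ)-\alpha^N\int_0^{\Delta t}\ell(y,u)\dd t+\frac e{1-q}.
\]
\end{lemma}

\begin{proof}
Put $\ell_j=\int_{t_j}^{t_{j+1}}\ell(y,u)\dd t$, $S_j=\sum_{i=j}^{N-1}\ell_i$ and $D=v^N_X(y(t_1))-S_1$. Note that $v_X^1(y(t_j))\le\ell_j$. In particular, $S_1\le(\eta_N-1)\ell_0+e$. For $1\le j\le N-1$, following $u$ from $t_1$ to $t_j$ and then optimizing gives
\[
v^N_X(y(t_1))\le S_1-S_j+\eta_{N-j+1}\ell_j .
\]
This is equivalent to $S_{j+1}+D\le(1-1/\eta_{N-j+1})(S_j+D)$. Since $S_N=0$, we obtain $D\le q(S_1+D)$, that is, $D\le qS_1/(1-q)$. The claim follows from $v^N_X(y(t_1))=S_0-\ell_0+D$.
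\end{proof}

\section{The finite horizon problem and its POD approximation}
\label{S4}

\subsection{The open-loop problems}

The two lemmas of this subsection are proved in \ref{AppB}. The first says that optimal controls are regular in time, uniformly in the model space.

\begin{lemma}
\label{Lem:opt}
Let $y_\circ\in X$ and $\|y_\circ\|_V\le r$. Then $J^N_X(\cdot\,;y_\circ)$ has a global minimizer among the admissible controls, and every such minimizer satisfies $\|\bar u\|_{H^1(0,T;U)}\le C\|y_\circ\|_V$.
\end{lemma}

The second bounds the Galerkin error by the projection error in the norm
\[
\|y\|_{[s,t]}^2=\|y(s)\|_V^2+\int_s^t\|y(t')\|_V^2\dd t'.
\]
Its proof is a duality argument of the kind used for finite elements \cite{Tho06}. No snapshots of time derivatives are needed.

\begin{lemma}
\label{Lem:Gal}
Let $P$ be the $V$-orthogonal projection onto a finite-dimensional model space $X$. If $\|y_\circ\|_V+\|u\|_{L^2(0,T;U)}\le r$ and $0<t\le T$, then
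\[
\big\|y_{[u,y_\circ]}-y^X_{[u,Py_\circ]}\big\|_{L^2(0,t;H)}\le C\,\big\|(I-P)y_{[u,y_\circ]}\big\|_{[0,t]}.
\]
\end{lemma}

\subsection{A POD model from closed-loop snapshots}

\subsubsection{The algorithm}

Let $\mathbb U=L^2(0,\Delta t;U)$, and let $\mathbb U_1$ be the set of admissible $v\in\mathbb U$ with $\|v(t)\|_U\le1$ almost everywhere.

\begin{definition}
\label{De:probe}
Let $\xi$ be a centered Gaussian random element of $\mathbb U$ whose Cameron--Martin space $\mathbb U_\xi$ is dense in $\mathbb U$. Suppose that
\[
[\xi]=\inf\{s\ge1\,|\,\xi/s\in\mathbb U_1\}<\infty\quad\text{almost surely}.
\]
Let $\sigma$ be uniformly distributed on $[0,1]$ and independent of $\xi$. A {\em probing sequence} consists of independent copies $\zeta_0,\zeta_1,\ldots$ of $\zeta=\sigma\xi/[\xi]\in\mathbb U_1$.
\end{definition}

If $U=\mathbb R^m$ and $0$ is an interior point of $U_{ad}$, we can take for $\xi$ a Brownian motion with a standard normal initial value. Then $\mathbb U_\xi=H^1(0,\Delta t;\mathbb R^m)$, and we speak of {\em Brownian probing}. For distributed controls with pointwise bounds $u_a<0<u_b$ we can take $\xi=\sum_i2^{-i}g_ie_i$. Here the $g_i$ are independent standard normal variables, and the functions $e_i$ are bounded by one and have dense span in $\mathbb U$.

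The scheme is stated in Algorithm~\ref{Alg}. From now on $y$ and $u$ denote its closed-loop state and control, and $y_n=y(t_n)$. The snapshots are divided by a number $a_n>0$ which follows the size of the state. The $n$-th sampling interval then has the correlation operator
\[
\mathcal C_n\psi=\frac1{a_n^2}\Big(\langle\psi,y_n\rangle_V\,y_n+\int_{t_n}^{t_{n+1}}\langle\psi,y(t)\rangle_V\,y(t)\dd t\Big),\qquad\psi\in V.
\]
It is symmetric, nonnegative and of trace class in $V$.

\begin{algorithm}[htbp]
\caption{(POD-NMPC with closed-loop snapshots)}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE tolerance $\tau\in(0,1/2]$, probing amplitude $\nu\in[0,1]$, $y_\circ\in V\setminus\{0\}$.
\STATE Set $\mathcal R_0=0$ and $a_0=\|y_\circ\|_V$.
\FOR{$n=0,1,2,\ldots$}
\STATE Let $X_n$ be spanned by the eigenfunctions of $\mathcal R_n$ with eigenvalues greater than $\tau$. Let $P_n$ be the $V$-orthogonal projection onto $X_n$.
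\STATE Find an admissible global minimizer $\bar u_n$ of $J^N_{X_n}(\cdot\,;P_ny_n)$.
\STATE Apply $u(t_n+t)=(1-\nu)\bar u_n(t)+\nu\min(a_n,1)\zeta_n(t)$, $0<t\le\Delta t$, to the plant and measure $y$ on $[t_n,t_{n+1}]$.
\STATE If $n\ge1$ and $\|(I-P_n)y\|^2_{[t_n,t_{n+1}]}>2\tau a_n^2$, {\em update} $\mathcal R_{n+1}=\mathcal R_n+\mathcal C_n$. Otherwise keep $\mathcal R_{n+1}=\mathcal R_n$.
\STATE Set $a_{n+1}=\max(a_n/2,\|y_{n+1}\|_V)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The applied control is admissible by convexity. For $\nu=0$ no probing sequence is required. If the minimizer is not unique, $\bar u_n$ may be any selection which is measurable with respect to the $\sigma$-algebra $\mathcal F_n$ generated by $\zeta_0,\ldots,\zeta_{n-1}$.

In the rest of this section $0<\|y_\circ\|_V\le r$. Unless stated otherwise, constants do not depend on $y_\circ$, $n$, $\tau$, $\nu$ or the realization of the probing sequence. The following bounds are proved in \ref{AppB}.

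\begin{lemma}
\label{Lem:loop}
There are $C,R>0$ such that for all $n\ge0$:
\begin{enumerate}
\item[\rm1)] $a_n\le C$ and $a_n/2\le a_{n+1}\le Ca_n$;
\item[\rm2)] $\bar u_n$ and all minimizers of $J^N(\cdot\,;y_n)$ have $H^1(0,T;U)$-norm at most $Ra_n$;
\item[\rm3)] $\|y(t)\|_V+\|u(t)\|_U\le Ca_n$ almost everywhere on $[t_n,t_{n+1}]$;
\item[\rm4)] if $n\ge1$, then $\|A^{3/4}y(t)\|_H\le Ca_n$ on $[t_n,t_{n+1}]$.
\end{enumerate}
\end{lemma}

\subsubsection{The number of updates and the POD rank}

Let $M$ be the number of updates in the whole infinite run, and let $\mathfrak l=\sup_n\dim X_n$. We compare these numbers with the best choice in hindsight. Let $k(\tau)$ be the smallest dimension of a subspace of $V$ whose orthogonal projection $P$ satisfies
\begin{equation}
\label{Hindsight}
\|(I-P)y\|^2_{[t_n,t_{n+1}]}\le\tau a_n^2/4\quad\text{for all }n\ge1.
\end{equation}

\begin{theorem}
\label{Th:updates}
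Every run of Algorithm~{\rm\ref{Alg}} satisfies
\[
\max(M,\mathfrak l)\le C\,k(\tau)\log(1/\tau)\qquad\text{and}\qquad k(\tau)\le C\tau^{-d}.
\]
\end{theorem}

\begin{proof}
The $k$-th eigenvalue of $A$ is at least $ck^{2/d}$. If $P$ projects onto the first $k$ eigenfunctions of $A$, Lemma~\ref{Lem:loop}-4) bounds the left side of \eqref{Hindsight} by $Ck^{-1/d}a_n^2$. This proves the second claim.

Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of $\mathcal R_n$, and put
\[
D_n=\log\det(I+\mathcal R_n/\tau)=\sum_i\log(1+\lambda_i/\tau).
\]
By the definition of $P_n$ we have $I-P_n\le2\tau(\tau+\mathcal R_n)^{-1}$. An update at step $n$ means that $\tr((I-P_n)\mathcal C_n)>2\tau$. The nonnegative operator $\mathcal S=(\tau+\mathcal R_n)^{-1/2}\mathcal C_n(\tau+\mathcal R_n)^{-1/2}$ then has trace greater than one, and
\[
D_{n+1}-D_n=\log\det(I+\mathcal S)\ge\log(1+\tr\mathcal S)\ge\log2 .
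\]
If $M_n$ counts the updates before step $n$, we obtain $D_n\ge\max(M_n,\dim X_n)\log2$.

Now let $k=k(\tau)$ and let $P$ satisfy \eqref{Hindsight}. The optimality of POD gives $\sum_{i>k}\lambda_i\le\tr((I-P)\mathcal R_n)\le M_n\tau/4$. Moreover, $\lambda_1\le CM_n$ by Lemma~\ref{Lem:loop}-3). Hence $D_n\le k\log(1+CM_n/\tau)+M_n/4$, and therefore
\[
\max(M_n,\dim X_n)\le3k\log(1+CM_n/\tau).
\]
Since $\log(1+s)\le\sqrt s$, this implies $M_n\le Ck^2/\tau\le C\tau^{-2d-1}$. Inserting this bound into the logarithm proves the first claim.
\end{proof}

\subsubsection{Accuracy for controls that are never applied}

The update test concerns one control on one sampling interval. For stability we need the relative error over the whole horizon and for all competing controls,
\begin{equation}
\label{Err}
\Err_n=\frac1{a_n}\sup\Big\{\big\|(I-P_n)y_{[w,y_n]}\big\|_{[0,T]}\,\Big|\,\|w\|_{H^1(0,T;U)}\le Ra_n\Big\},
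\end{equation}
with $R$ from Lemma~\ref{Lem:loop}. The algorithm cannot evaluate $\Err_n$. The link to the measurements is the following lemma, proved in \ref{AppC}. If a holomorphic function is not small at $x+h$, a weak probe around $x$ is likely to notice this.

\begin{lemma}
\label{Lem:probe}
Let $\zeta$ be as in Definition~{\rm\ref{De:probe}}. For $R_*\ge1$, $r_*\in(0,1]$ and $p\in(0,1)$ there are $b_*\in(0,1]$ and $C_*>0$ with the following property. Let $f$ be holomorphic with $|f|\le1$ on the complex $r_*$-neighborhood of the real ball $\{v\in\mathbb U\,|\,\|v\|_{\mathbb U}\le R_*\}$. Let $x$ and $x+h$ lie in this ball, with $h\in\mathbb U_\xi$ and $\|h\|_{\mathbb U_\xi}\le L$ for some $L\ge1$. Then, for $0<b\le b_*$ and $\gamma\ge C_*\log(2L/b)$,
\[
\mathbb P\Big(|f(x+b\zeta)|<\big(|f(x+h)|/2\big)^{\gamma}\Big)\le p .
\]
\end{lemma}

In \ref{AppD} we deduce that an inaccurate step is followed by an update within $N$ steps with probability at least $1/2$. This yields the next theorem, which needs no stabilizability assumption.

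\begin{theorem}
\label{Th:accuracy}
Let $(\zeta_n)$ be a probing sequence. There is $\nu_1>0$ such that for all $\nu\in(0,\nu_1]$ and $\delta\in(0,1)$ there is $\tau_\circ=\tau_\circ(\nu,\delta)>0$ with the following property. For $\tau\le\tau_\circ$ the set $\mathcal B=\{0\}\cup\{n\,|\,\Err_n>\delta\}$ is almost surely finite, and
\begin{equation}
\label{Count}
\mathbb P\big(|\mathcal B|\le1+N(3M+4s)\big)\ge1-e^{-s}\quad\text{for all }s>0.
\end{equation}
For $U=\mathbb R^m$ and Brownian probing one can take $\tau_\circ=c_\nu\delta^{1/\kappa_\nu}$, where $c_\nu,\kappa_\nu>0$ depend on $\nu$ but not on $\delta$.
\end{theorem}

\subsection{Exponential stability of the POD-NMPC scheme}

We can now prove the main result. Its only stabilizability hypothesis concerns the plant.

\begin{theorem}
\label{Th:main}
Suppose that the plant satisfies the horizon condition and that $(\zeta_n)$ is a probing sequence. Let $r>0$ and $\varepsilon\in(0,\alpha^N)$. Then there are $\nu_\circ,C,\omega>0$, and for every $\nu\in(0,\nu_\circ]$ there is $\tau_\circ>0$, such that the following holds for $\tau\le\tau_\circ$ and $0<\|y_\circ\|_V\le r$.

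There is an almost surely finite set $\mathcal B\ni0$ of steps which satisfies \eqref{Count}, such that the closed loop of \eqref{PDE} and Algorithm~{\rm\ref{Alg}} obeys
\begin{equation}
\label{Decay}
\|y(t)\|_V\le C^{|\mathcal B|}e^{-\omega t}\,\|y_\circ\|_V\quad\text{for all }t\ge0
\end{equation}
and, for all $n\ge0$,
\begin{equation}
\label{Subopt}
(\alpha^N-\varepsilon)\int_{t_n}^\infty\ell(y,u)\dd t\le v^\infty(y_n)+\varepsilon a_n^2+C\sum_{j\in\mathcal B,\,j\ge n}a_j^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the set from Theorem~\ref{Th:accuracy}, with $\delta$ to be chosen. Put $\ell_n=\int_{t_n}^{t_{n+1}}\ell(y,u)\dd t$.

Consider a step $n\notin\mathcal B$. By Lemma~\ref{Lem:Gal} and \eqref{Est:V},
\[
\big|J^N(w;y_n)-J^N_{X_n}(w;P_ny_n)\big|\le C\delta a_n^2\quad\text{whenever }\|w\|_{H^1(0,T;U)}\le Ra_n.
\]
By Lemma~\ref{Lem:loop}-2) this applies both to $\bar u_n$ and to a full-order minimizer. Hence $J^N(\bar u_n;y_n)\le v^N(y_n)+C\delta a_n^2$. Now replace $\bar u_n$ on $[0,\Delta t]$ by the control that is actually applied. This changes the control by at most $C\nu a_n$ in $L^2(0,T;U)$, and by \eqref{Est:Lip} it changes the cost by at most $C\nu a_n^2$. Lemma~\ref{Lem:DPP} gives
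\begin{equation}
\label{DPPloop}
v^N(y_{n+1})\le v^N(y_n)-\alpha^N\ell_n+C_2(\delta+\nu)a_n^2,
\end{equation}
where $C_2$ does not depend on $\delta$.

Let $\mu=\varepsilon/(2\max(1,C_1))$. We fix $\delta$ and $\nu_\circ\le\nu_1$ with $C_2(\delta+\nu_\circ)\le\mu$, and take $\tau_\circ=\tau_\circ(\nu,\delta)$. The quantity $W_n=v^N(y_n)+2\mu a_n^2$ satisfies $2\mu a_n^2\le W_n\le Ca_n^2$. From \eqref{Est:smooth} we have $a_{n+1}^2\le a_n^2/4+C_1\ell_n$. Together with \eqref{DPPloop} this yields
\begin{equation}
\label{Good}
W_{n+1}\le W_n-(\alpha^N-\varepsilon)\ell_n-\tfrac\mu2a_n^2\quad\text{for }n\notin\mathcal B.
\end{equation}
In every step, Lemma~\ref{Lem:loop} gives
\begin{equation}
\label{Bad}
W_{n+1}+(\alpha^N-\varepsilon)\ell_n\le Ca_n^2.
\end{equation}
Thus $W_{n+1}\le(1-c)W_n$ for $n\notin\mathcal B$ and $W_{n+1}\le CW_n$ for $n\in\mathcal B$, where the constants now depend on $\varepsilon$. Since $\|y(t)\|_V\le Ca_n$ on $[t_n,t_{n+1}]$, this proves \eqref{Decay}. Summing \eqref{Good} and \eqref{Bad} over the steps from $n$ on, and using $v^N\le v^\infty$, proves \eqref{Subopt}.
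\end{proof}

\begin{remark}
\rm
\begin{enumerate}
\item[1)] Theorem~\ref{Th:updates} bounds $M$ deterministically. With probability at least $1-e^{-s}$, the factor in \eqref{Decay} therefore has a bound that does not depend on $y_\circ$. After the last update the controller works with one fixed model of dimension at most $\mathfrak l$.
\item[2)] After the last step in $\mathcal B$ the sum in \eqref{Subopt} is empty. Up to the terms with $\varepsilon$, what remains is the suboptimality estimate of full-order NMPC.
\item[3)] The thresholds given by the proof are too conservative to serve as design values. For instance, our $\kappa_\nu$ decreases at least exponentially with $N$.\hfill$\Diamond$
\end{enumerate}
\end{remark}

It is observed in \cite{AV15} that a dissipative feedback stabilizes the Galerkin models with the same constants as the plant. In such a situation stability does not require probing.

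\begin{theorem}
\label{Th:noprobe}
Suppose that all finite-dimensional model spaces satisfy the horizon condition with the same constants. For every $r>0$ there are $\tau_\circ,C,\omega>0$ such that Algorithm~{\rm\ref{Alg}} with $\nu=0$, $\tau\le\tau_\circ$ and $0<\|y_\circ\|_V\le r$ yields
\[
\|y(t)\|_V\le C^{1+M}e^{-\omega t}\,\|y_\circ\|_V\quad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Let $\mathcal B$ consist of $0$ and of all $n$ with an update at step $n$ or $n+1$. Then $|\mathcal B|\le2M+1$. For $n\notin\mathcal B$ we have $X_{n+1}=X_n=:X$. Let $z=y^X_{[\bar u_n,P_ny_n]}$ and $e=y(t_n+\cdot)-z$. Lemma~\ref{Lem:Gal} and \eqref{Est:V} give
\[
\|e\|_{L^2(0,\Delta t;H)}\le C\tau^{1/2}a_n,\qquad\|e\|_{H^1(0,\Delta t;H)}\le Ca_n .
\]
By interpolation, $\|e(\Delta t)\|_H\le C\tau^{1/4}a_n$. As there is no update at step $n+1$, also $\|P_{n+1}y_{n+1}-z(\Delta t)\|_H\le C\tau^{1/4}a_n$.

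By \eqref{Est:Lip}, the function $v_X^N$ is Lipschitz continuous in the $H$-norm, with constant $Ca_n$, on states of norm $O(a_n)$. Moreover, the reduced stage cost differs from $\ell_n$ by at most $C\tau^{1/2}a_n^2$. Lemma~\ref{Lem:DPP} for the space $X$ therefore shows that $w_n=v^N_{X_n}(P_ny_n)$ satisfies
\[
w_{n+1}\le w_n-\alpha^N\ell_n+C\tau^{1/4}a_n^2 .
\]
Since $0\le w_n\le Ca_n^2$ for all $n$, the argument after \eqref{DPPloop} applies for small $\tau$, with $\varepsilon=\alpha^N/2$ and with $w_n$ in place of $v^N(y_n)$.
\end{proof}

\section{Examples}
\label{S5}

\subsection{Distributed controls and piecewise constant actuators}

Let $U=H$ and $B=I$, with finite pointwise bounds $u_a\le-\rho$ and $u_b\ge\rho$, and put $\Pi=I$. Alternatively, let $Bu=\sum_{i=1}^mu_i1_{\omega_i}$ for a partition of $\Omega$ into cells $\omega_i$, with the same bounds on the $u_i$, and let $\Pi$ be the projection onto cell averages. Write $\sat s=\max(-1,\min(1,s))$. The feedback $Bu=-\rho\,\Pi\sat y$ is admissible. Since $s^2-s^4-s\sat s\le0$, it gives in every model space
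\[
\frac12\frac{\mathrm d}{\mathrm dt}\|y\|_H^2+\theta\|y\|_V^2\le\rho\,\|y\|_H\|(I-\Pi)y\|_H .
\]
The right side is at most $\theta\|y\|_V^2/2$ if $\Pi=I$ or if the cells have sufficiently small diameters, because $V$ is compactly embedded in $H$. Then $v_X^\infty(y_\circ)\le C\|y_\circ\|_H^2$ uniformly in $X$. By Remark~\ref{Rem:horizon}, Theorems~\ref{Th:main} and \ref{Th:noprobe} both apply for all large $N$.

The dimension $k(\tau)$ can be far below the bound $C\tau^{-d}$, which comes from a spectral basis. The following result is proved in \ref{AppE}.

\begin{proposition}
\label{Pro:log}
Let $\Omega=(0,1)$ and $Bu=\sum_{i=1}^mu_ib_i$ with step functions $b_i$. Then $k(\tau)\le C\log^3(1/\tau)$ for $0<\|y_\circ\|_V\le r$. Consequently, $\max(M,\mathfrak l)\le C\log^4(1/\tau)$.
\end{proposition}

\subsection{A plant for which probing is necessary}

The construction in this subsection uses the advection term.

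\begin{proposition}
\label{Pro:counter}
Let $\Omega=(0,1)$, $\beta=1$ and $\rho>\theta\pi^2+1/(4\theta)$. There are a finite-dimensional space $U$, an operator $B$, a ball $U_{ad}$ centered at $0$ and a state $\varphi\ne0$ with the following properties.
\begin{enumerate}
\item[\rm1)] The plant satisfies the horizon condition for all large $N$, so that Theorem~{\rm\ref{Th:main}} applies with Brownian probing.
\item[\rm2)] For $\nu=0$, $y_\circ=\varphi$ and all $N$ and $\tau$, Algorithm~{\rm\ref{Alg}} gives $y(t)=\varphi$ for all $t$. From step $n=2$ on, the prediction of the POD model equals the measured trajectory.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal Lw=-\theta w''+w'-\rho w$. For the Dirichlet problem $\mathcal L\varphi+\rho\varphi^3=0$, a small multiple of $e^{x/(2\theta)}\sin\pi x$ is a subsolution and $1$ is a supersolution. Hence there is a solution $\varphi>0$, and $\varphi'(1)<0$ by uniqueness for ordinary differential equations. The function $\mathcal L^*\varphi=-2\varphi'-\rho\varphi^3$ is positive near $x=1$. We can therefore choose $\chi\in C_c^\infty(\Omega)$ with
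\[
\chi\ge0,\qquad\langle\chi,\varphi\rangle_H=1,\qquad\gamma:=\langle\mathcal L\chi,\varphi\rangle_H>0 .
\]

We first stabilize the plant by a forcing with values in $\varphi^\perp\subset H$. Let $y_\circ\in V$ and $m_\circ=\min(1,\|y_\circ\|_H)$. On $[0,t_2]$ we apply no control. From $\frac{\mathrm d}{\mathrm dt}\|y\|_H^2\le2\rho(\|y\|_H^2-\|y\|_H^4)$ we get $\|y\|_H\le Cm_\circ$ on $[t_1,t_2]$. By \eqref{Est:smooth}, $w=y(t_2)$ satisfies $\|w\|_V\le Cm_\circ$. We restart the clock, put $z(t)=\max(1-t,0)e^{-tA}w$, and continue the trajectory as $y=z+g\chi$, where
\[
g'+\gamma g+\rho\langle(z+g\chi)^3-z^3,\varphi\rangle_H=-\langle z_t+\mathcal Lz+\rho z^3,\varphi\rangle_H,\qquad g(0)=0.
\]
This equation says that the forcing $u=y_t+\mathcal Ly+\rho y^3$ is orthogonal to $\varphi$. The third term on the left has the sign of $g$. Furthermore, $\|z_t+\mathcal Lz+\rho z^3\|_H$ is at most $Cm_\circ$ and vanishes for $t>1$. Thus $|g|+|g'|\le Cm_\circ e^{-\gamma t}$, and
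\[
\|y(t)\|_H+\|u(t)\|_H\le C_3m_\circ e^{-\gamma t},
\]
with $C_3$ independent of $y_\circ$. In particular, $\|y\|_H\le\|y_\circ\|_H/4$ at a time $T_1$ which does not depend on $y_\circ$.

The embedding $H\subset V'$ is compact. Hence there are finite-dimensional spaces $U\subset\varphi^\perp$ whose $H$-orthogonal projections $\Pi$ make the norm of $I-\Pi:\varphi^\perp\to V'$ as small as we wish. By \eqref{Est:Lip} on $[0,T_1]$ we can choose $U$, independently of $y_\circ$, so that the control $\Pi u$ halves the $H$-norm in time $T_1$ at a cost of at most $C\|y_\circ\|_H^2$. Let $B$ be the inclusion of $U$ in $H$, and let $U_{ad}$ be the ball of radius $C_3$. Iterating gives $v^\infty(y_\circ)\le C\|y_\circ\|_H^2$, and 1) follows from Remark~\ref{Rem:horizon}.

For 2), note that the reduced dynamics do not depend on the control as long as $X_n\subset\mathrm{span}\{\varphi\}$. Then $\bar u_n=0$, and the plant stays at the equilibrium $\varphi$. By induction this holds for all $n$. The update at $n=1$ gives $X_n=\mathrm{span}\{\varphi\}$ for $n\ge2$, and $\varphi$ is also an equilibrium of this Galerkin model.
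\end{proof}

\section{Conclusions}

For the equation \eqref{PDE}, the closed loop can supply all the snapshots that POD-NMPC needs. Under the horizon condition for the plant, weak probing and a small tolerance give almost sure exponential decay with the same horizon. With high probability, the numbers of modes, updates and inaccurate steps are nearly linear in the best dimension in hindsight. Without probing, even a vanishing error along the measured trajectory does not imply stability. We have assumed exact measurements of the full state, a known equation from which the Galerkin matrices are assembled, and global solutions of the reduced problems. Output feedback, measurement noise and interpolation of the nonlinearity are not covered.

\begin{appendix}

\section{Proof of Lemma~\ref{Lem:energy}}
\label{AppA}

Let $E=\frac\theta2\|y\|_V^2+\frac\rho4\|y\|_{L^4}^4$. Testing \eqref{Weak} with $y_t$ gives
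\begin{equation}
\label{Energy}
E'+\tfrac12\|y_t\|_H^2\le C\big(E+\|u\|_U^2\big).
\end{equation}
Gronwall's inequality yields \eqref{Est:V}, and existence follows by the Galerkin method. For $X=V$ the equation gives $Ay\in L^2(0,T;H)$, which implies $y\in C([0,T];V)$ and justifies \eqref{Energy}.

Next we test the difference of two equations with $y-\tilde y$. The cubic term is monotone and the advection term vanishes. This gives \eqref{Est:Lip} and uniqueness.

Finally, testing with $ty$ gives $\int_0^{\Delta t}tE\dd t\le C\int_0^{\Delta t}\ell(y,u)\dd t$. By \eqref{Energy} we have $(t^2E)'\le C(tE+\|u\|_U^2)$ on $[0,\Delta t]$, and \eqref{Est:smooth} follows. The constant $C_1$ does not depend on $N$.\hfill$\Box$

\section{Proofs of Lemmas~\ref{Lem:opt}, \ref{Lem:Gal} and \ref{Lem:loop}}
\label{AppB}

For $\mathsf c\in L^\infty(0,T;L^3(\Omega))$ let
\[
\mathsf a(\phi,\psi)=\theta\langle\phi,\psi\rangle_V+\langle\beta\cdot\nabla\phi+\mathsf c\phi,\psi\rangle_H .
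\]
Given $g\in L^2(0,T;H)$, the problem $\langle\phi_t,\psi\rangle_H+\mathsf a(\phi,\psi)=\langle g,\psi\rangle_H$ for $\psi\in X$, with $\phi(0)=0$, has a unique $X$-valued solution. It satisfies
\begin{equation}
\label{Linear}
\|\phi\|_{C([0,T];V)}+\|\phi\|_{H^1(0,T;H)}\le C\|g\|_{L^2(0,T;H)},
\end{equation}
where $C$ depends on $\mathsf c$ only through its norm. This follows by testing with $\phi_t$ and using $\|\mathsf c\phi\|_H\le C\|\mathsf c\|_{L^3}\|\phi\|_V$. Reversing time and the sign of $\beta$ gives the same estimate for the adjoint problem with zero terminal value.

\smallskip\noindent{\em Proof of Lemma~\ref{Lem:opt}.}
A minimizer exists by the direct method, using \eqref{Est:V} and compactness in $L^2(0,T;H)$. Let $\bar y$ be its state. Comparison with the control $0$ gives $\|\bar y\|_{L^2(0,T;H)}\le C\|y_\circ\|_V$. By \eqref{Linear} and the implicit function theorem, the state depends differentiably on the control. The first-order condition \cite{Tro10} says that $\bar u(t)$ is the projection of $-B^*\bar p(t)/\lambda$ onto $U_{ad}$. Here $\bar p$ solves the adjoint problem in $X$ with $\mathsf c=\rho(3\bar y^2-1)$ and $g=\bar y$. By \eqref{Est:V} and \eqref{Linear}, $\|\bar p\|_{H^1(0,T;H)}\le C\|y_\circ\|_V$. The projection is nonexpansive and fixes $0$, so the bound carries over to $\bar u$.\hfill$\Box$

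\smallskip\noindent{\em Proof of Lemma~\ref{Lem:Gal}.}
Write $y$ and $z$ for the full and the reduced solution. We split $e=y-z$ into $\varrho=(I-P)y$ and $\vartheta=Py-z$. By \eqref{Est:V}, $\mathsf c=\rho(y^2+yz+z^2-1)$ is bounded in $L^\infty(0,T;L^3(\Omega))$. We have $\langle e_t,\psi\rangle_H+\mathsf a(e,\psi)=0$ for all $\psi\in X$. Let $\phi$ be the $X$-valued solution of
\[
-\langle\phi_t,\psi\rangle_H+\mathsf a(\psi,\phi)=\langle\vartheta,\psi\rangle_H\quad\text{for }\psi\in X,\qquad\phi(t)=0.
\]
We test this equation with $\vartheta$ and the error equation with $\phi$. Integrating the latter by parts in time and subtracting, we find
\[
\|\vartheta\|^2_{L^2(0,t;H)}=\langle\varrho(0),\phi(0)\rangle_H+\int_0^t\langle\varrho,\phi_t\rangle_H-\mathsf a(\varrho,\phi)\dd t' .
\]
By \eqref{Linear} the right side is at most $C\|\varrho\|_{[0,t]}\|\vartheta\|_{L^2(0,t;H)}$. The triangle inequality completes the proof.\hfill$\Box$

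\smallskip\noindent{\em Proof of Lemma~\ref{Lem:loop}.}
Since $U_{ad}$ is bounded,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|y\|_H^2\le\rho\|y\|_H^2+C\|y\|_H-\frac\rho{|\Omega|}\|y\|_H^4 .
\]
Thus $\|y(t)\|_H\le C$ for all $t$, and \eqref{Est:smooth} gives $a_n\le C$. Since $\|P_ny_n\|_V\le\|y_n\|_V\le a_n$, Lemma~\ref{Lem:opt} gives 2). The embedding $H^1\subset L^\infty$ in time and \eqref{Est:V} then give 3), and hence the rest of 1).

For $n\ge1$ we have $a_{n-1}\le2a_n$, so $\|y_t+Ay\|_H\le Ca_n$ on $[t_{n-1},t_{n+1}]$. Now 4) follows from the variation of constants formula, started at $t_{n-1}$, and $\|A^{3/4}e^{-tA}\|\le t^{-3/4}$.\hfill$\Box$

\section{Proof of Lemma~\ref{Lem:probe}}
\label{AppC}

We may assume that $f(x+h)\ne0$. Let $f(x+w)=\sum_{j\ge0}f_j(w)$ be the expansion into homogeneous polynomials. Cauchy's estimate gives $|f_j(w)|\le(\|w\|_{\mathbb U}/r_*)^j$.

\smallskip\noindent{\em Step 1: a Taylor term of low degree is large at $h$.}
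Put $s=r_*/(2R_*)$. The function $t\mapsto f(x+th)$ is holomorphic and bounded by one on the complex $s$-neighborhood of $[0,1]$. By the two-constants theorem \cite{Ran95} there is $\vartheta\in(0,1)$, depending only on $s$, such that
\[
|f(x+h)|\le\max_{|t|\le s/4}|f(x+th)|^\vartheta .
\]
Let $\mu=|f(x+h)|^{1/\vartheta}/2\le1/2$. Then $\sum_j|f_j(h)|(s/4)^j\ge\mu\sum_j2^{-j}$. Hence some $j$ satisfies $|f_j(h)|(s/2)^j\ge\mu$. Since $|f_j(h)|\le s^{-j}$, we obtain
\begin{equation}
\label{Degree}
|f_j(h)|\ge\mu\qquad\text{and}\qquad2^{-j}\ge\mu .
\end{equation}

\noindent{\em Step 2: this term is large at $\xi$.}
Suppose that $j\ge1$, so that $h\ne0$. Put $\hat h=h/\|h\|_{\mathbb U_\xi}$. We can write $\xi=\xi'+G\hat h$, where $G$ is standard normal and independent of $\xi'$ \cite{Bog98}. For every value of $\xi'$, the polynomial $t\mapsto f_j(\xi'+t\hat h)$ has degree $j$ and leading coefficient $f_j(\hat h)$, whose modulus is at least $\mu L^{-j}$.

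By a theorem of P\'olya \cite{AZ18}, the set of real points at which a monic complex polynomial of degree $j$ has modulus at most $\epsilon^j$ has measure at most $4\epsilon$. The density of $G$ is less than $1/2$. Taking $\epsilon=p/6$, we get $|f_j(\xi)|\ge\mu(p/(6L))^j$ outside an event of probability $p/3$. For $j=0$ this bound is trivial.

Choose $Q\ge1$ with $\mathbb P([\xi]>Q)\le p/3$, and put $w=b\xi/[\xi]$. By \eqref{Degree}, outside an event of probability $2p/3$,
\begin{equation}
\label{Coeff}
|f_j(w)|\ge\mu\Big(\frac{pb}{6LQ}\Big)^j\ge\mu^{\gamma_1}=:\mu_1,\qquad\gamma_1=1+\log_2\frac{6LQ}{pb}.
\end{equation}

\noindent{\em Step 3: the random amplitude prevents cancellation.}
Let $\Lambda=12e/p$. Suppose that a polynomial of degree at most $k$, with $k\ge1$, is bounded by $\epsilon$ on a closed subset of $[0,1]$ of measure at least $p/3$. This subset contains $k+1$ points whose consecutive distances are at least $p/(3k)$. Lagrange interpolation at these points bounds every coefficient of the polynomial by
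\begin{equation}
\label{Lagrange}
\epsilon\sum_{i=0}^k\frac{2^k(3k/p)^k}{i!\,(k-i)!}=\epsilon\,\frac{(12k/p)^k}{k!}\le\epsilon\Lambda^k .
\end{equation}
Since $\|w\|_{\mathbb U}\le b\sqrt{\Delta t}$, we can choose $b_*$ so that $\|w\|_{\mathbb U}/r_*\le1/(2\Lambda)$.

Fix a value of $\xi$ for which \eqref{Coeff} holds. Let $k$ be the least integer with $2^{-k}\le\mu_1/2$. Then $k>j$ by \eqref{Degree}. By \eqref{Coeff} and \eqref{Lagrange}, the polynomial $\sum_{i\le k}f_i(w)\sigma^i$ has modulus at least $\Lambda^{-k}\mu_1$ for all $\sigma\in[0,1]$ outside a set of measure $p/3$. The remaining terms of the series sum to at most $(2\Lambda)^{-k}\le\Lambda^{-k}\mu_1/2$ in modulus. As $2^{-k}>\mu_1/4\ge\mu_1^3$, we obtain with probability at least $1-p$
\[
|f(x+b\zeta)|=|f(x+\sigma w)|\ge\Lambda^{-k}\mu_1/2\ge\mu_1^{3(1+\log_2\Lambda)} .
\]
Since $\mu\ge(|f(x+h)|/2)^{1/\vartheta}$, the assertion holds for every $\gamma\ge3\gamma_1(1+\log_2\Lambda)/\vartheta$. This threshold is at most $C_*\log(2L/b)$.\hfill$\Box$

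\section{Proof of Theorem~\ref{Th:accuracy}}
\label{AppD}

In Steps 1 and 2 we fix $n\ge1$ and the values of $\zeta_0,\ldots,\zeta_{n-1}$. We identify $L^2(0,T;U)$ with the product of $N$ copies of $\mathbb U$, and put $F(v)=y_{[a_nv,y_n]}/a_n$.

\smallskip\noindent{\em Step 1: uniform holomorphy.}
We claim that for every $R'>0$ there are $r_*\in(0,1]$ and $C_F\ge4$, independent of $n$ and of the past, with the following property. The map $F$ extends holomorphically to the complex $r_*$-neighborhood of the real ball of radius $R'$, and there $\|F\|_{[0,T]}\le C_F$.

Indeed, for $v$ in this ball, $z=F(v)$ is uniformly bounded in $C([0,T];V)$ by \eqref{Est:V}. Let $\mathcal G$ be the complexified solution operator from \eqref{Linear} for $X=V$ and $\mathsf c=\rho(3a_n^2z^2-1)$. Its norm is uniformly bounded because $a_n\le C$. The increment $\phi=F(v+w)-z$ is characterized by
\[
\phi=\mathcal G\big(Bw-\rho a_n^2(3z\phi^2+\phi^3)\big).
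\]
Since $V\subset L^6(\Omega)$, the right side is a contraction on a fixed small ball of the complex space $C([0,T];V)$, for all complex $w$ of norm less than a fixed $r_*$. The Picard iterates are polynomials in $w$ and converge uniformly, so their limit is holomorphic. The local extensions agree, because the complex equation has at most one solution in $C([0,T];V)\cap H^1(0,T;H)$ by Gronwall's inequality.

\smallskip\noindent{\em Step 2: an inaccurate model is likely to be updated.}
Suppose that $\Err_n>\delta$. We show that, with conditional probability at least $1/2$, there is an update in one of the steps $n,\ldots,n+N-1$.

For $0\le j<N$, the control applied in step $n+j$, divided by $a_n$, is
\[
v_j=x_j+b_j\zeta_{n+j},\qquad x_j=\frac{1-\nu}{a_n}\,\bar u_{n+j}\big|_{[0,\Delta t]},\qquad b_j=\frac{\nu\min(a_{n+j},1)}{a_n}.
\]
Both $x_j$ and $b_j$ are $\mathcal F_{n+j}$-measurable. By Lemma~\ref{Lem:loop} we have $c\nu\le b_j\le C\nu$, and there is $R_1\ge R$ with $\|x_j\|_{H^1(0,\Delta t;U)}\le R_1$ and $\|v_j\|_{\mathbb U}\le R_1$. Put $R_*=3R_1+1$. We apply Step~1 with $R'=\sqrt NR_*$ and Lemma~\ref{Lem:probe} with $p=1/(2N)$. We choose $\nu_1$ so that $b_j\le b_*$ for $\nu\le\nu_1$.

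By \eqref{Err} there is $v^*=(v_0^*,\ldots,v_{N-1}^*)$ with $\|v^*\|_{H^1(0,T;U)}\le R$ and $\|(I-P_n)F(v^*)\|_{[0,T]}>\delta$. Composing $(I-P_n)F/C_F$ with a suitable linear functional of norm one gives a scalar holomorphic function $f$ with
\begin{equation}
\label{Scalar}
|f(v)|\le\|(I-P_n)F(v)\|_{[0,T]}/C_F\le1,\qquad|f(v^*)|\ge m_0:=\delta/C_F .
\end{equation}
We now replace the pieces of $v^*$ by the applied ones, in the order in which these are generated. For $0\le j\le N$ let
\[
Z_j=|f(v_0,\ldots,v_{j-1},v_j^*,\ldots,v_{N-1}^*)| ,
\]
which is $\mathcal F_{n+j}$-measurable. We construct numbers $m_j>0$, which depend on $\delta$ and $\nu$ but not on $n$, $\tau$ or the past, such that
\begin{equation}
\label{Hybrid}
\mathbb P\big(Z_{j+1}<m_{j+1}\,\big|\,\mathcal F_{n+j}\big)\le\frac1{2N}\quad\text{on the event }\{Z_j\ge m_j\}.
\end{equation}

Given $\mathcal F_{n+j}$, let $g$ be $f$ as a function of its $j$-th argument, with the other arguments as in $Z_j$. By \eqref{Est:Lip}, $|g(w)-g(\tilde w)|\le C_4\|B(w-\tilde w)\|_{L^2(0,\Delta t;V')}$ for real arguments. The space $H^1(0,\Delta t;H)$ is compactly embedded in $L^2(0,\Delta t;V')$, and $\mathbb U_\xi$ is dense in $\mathbb U$. Hence there is a finite set $\mathcal N_j\subset\mathbb U_\xi$, depending only on $m_j$, with two properties. Its elements have $\mathbb U$-norm at most $2R_1+1$. For every $w$ with $\|w\|_{H^1(0,\Delta t;U)}\le2R_1$, some $h\in\mathcal N_j$ satisfies
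\[
C_4\|B(w-h)\|_{L^2(0,\Delta t;V')}\le m_j/2 .
\]
Let $L_j\ge1$ bound the $\mathbb U_\xi$-norms on $\mathcal N_j$. For $w=v_j^*-x_j$ we obtain $h\in\mathcal N_j$ with $\|x_j+h\|_{\mathbb U}\le R_*$ and $|g(x_j+h)|\ge m_j/2$. Since $\zeta_{n+j}$ is independent of $\mathcal F_{n+j}$, Lemma~\ref{Lem:probe} gives \eqref{Hybrid} with
\[
m_{j+1}=(m_j/4)^{\gamma_j},\qquad\gamma_j=\max\big(1,C_*\log(2L_j/(c\nu))\big).
\]

It follows that $Z_N\ge m_N$ with conditional probability at least $1/2$. On the other hand, $a_nF(v_0,\ldots,v_{N-1})$ is the measured trajectory on $[t_n,t_n+T]$. If there is no update in the steps $n,\ldots,n+N-1$, then $P_{n+j}=P_n$ in all of them, and \eqref{Scalar} gives
\[
Z_N^2\le\frac1{a_n^2}\sum_{j=0}^{N-1}\|(I-P_n)y\|^2_{[t_{n+j},t_{n+j+1}]}\le2\tau\sum_{j=0}^{N-1}\frac{a_{n+j}^2}{a_n^2}\le C_5\tau .
\]
For $\tau\le\tau_\circ:=m_N^2/(2C_5)$ this excludes $Z_N\ge m_N$, which proves the claim of Step~2.

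For Brownian probing we can take $h=v_j^*-x_j$ itself. Then $\gamma_j=\gamma$ can be chosen independently of $j$ and $\delta$. Since $m_j\le1/4$, we have $m_{j+1}\ge m_j^{2\gamma}$ and thus $m_N\ge(\delta/C_F)^{(2\gamma)^N}$. This gives the stated form of $\tau_\circ$, with $1/\kappa_\nu=2(2\gamma)^N$.

\smallskip\noindent{\em Step 3: counting.}
The variable $\Err_n$ is $\mathcal F_n$-measurable. Let $n_1$ be the first positive element of $\mathcal B$, and let $n_{i+1}$ be the first element of $\mathcal B$ which is at least $n_i+N$. These are stopping times, possibly infinite. If $K$ is the number of finite ones, then $|\mathcal B|\le1+NK$.

For finite $n_i$, let $\chi_i=1$ if there is an update in the steps $n_i,\ldots,n_i+N-1$, and $\chi_i=0$ otherwise. Step~2 gives $\mathbb E[\frac432^{-\chi_i}\,|\,\mathcal F_{n_i}]\le1$ on $\{n_i<\infty\}$. By successive conditioning,
\[
\mathbb E\prod_{i\le\min(j,K)}\tfrac43\,2^{-\chi_i}\le1\quad\text{for all }j.
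\]
The windows are disjoint, so $\sum_i\chi_i\le M$. Monotone convergence gives $\mathbb E[(4/3)^K2^{-M}]\le1$. Since $M$ is finite by Theorem~\ref{Th:updates}, $K$ is almost surely finite. By Markov's inequality, with probability at least $1-e^{-s}$,
\[
K\le\frac{M\log2+s}{\log(4/3)}\le3M+4s .
\]
This proves \eqref{Count}.\hfill$\Box$

\section{Proof of Proposition~\ref{Pro:log}}
\label{AppE}

Let $\Gamma$ consist of $0$, $1$ and the jump points of the $b_i$. Fix $n\ge1$. By Lemma~\ref{Lem:loop}, $z=y/a_n$ is bounded by a constant $S\ge1$ on $\Omega\times[t_{n-1},t_{n+1}]$. It solves
\[
z_t-\theta z_{xx}+\beta z_x=g,\qquad g=\rho z-\rho a_n^2z^3+Bu/a_n .
\]
The last term is bounded and is locally constant in $x$ away from $\Gamma$.

We use the interior gradient estimate for parabolic equations \cite{LSU68}. If $w$ and $w_t-\theta w_{xx}+\beta w_x=\tilde g$ are bounded on $(x-h,x+h)\times(t-h^2,t]$, where $h\le1$, then
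\[
|w_x(x,t)|\le C\big(h^{-1}\sup|w|+h\sup|\tilde g|\big).
\]
Fix $k\ge2$, $t\in[t_n,t_{n+1}]$ and $x\notin\Gamma$. Put $h=\min(1,\sqrt{\Delta t})\,\mathrm{dist}(x,\Gamma)/(k+1)$, and for $0\le j\le k$ let
\[
Q_j=\big\{(x',t')\,\big|\,|x'-x|<(k+1-j)h,\ 0\le t-t'<(k+1-j)h^2\big\}.
\]
We claim that $|\partial_x^jz|\le Sj!\,(C_6/h)^j$ on $Q_j$ for a sufficiently large $C_6$. This is clear for $j=0$. If it holds up to some order $j<k$, the Leibniz rule gives $|\partial_x^jg|\le C(j+1)^2j!\,(C_6/h)^j$ on $Q_j$, with $C$ independent of $C_6$. Since $(j+1)h\le1$, the gradient estimate for $w=\partial_x^jz$ gives $|\partial_x^{j+1}z|\le C(j+1)!\,(C_6/h)^j/h$ on $Q_{j+1}$. This closes the induction. In particular,
\[
|\partial_x^kz(x,t)|\le Sk!\,\big(Ck/\mathrm{dist}(x,\Gamma)\big)^k .
\]

We divide the set $\{\mathrm{dist}(x,\Gamma)\ge2^{-k/2}\}$ into $O(k)$ dyadic layers, and each layer into $O(k)$ intervals whose length is at most $c/k$ times their distance from $\Gamma$. If $c$ is small enough, Taylor's formula approximates $z_x(\cdot,t)$ on each interval by a polynomial of degree $k-2$, with error at most $Ck^22^{-k/2}$. On the rest of $\Omega$, which has measure $O(2^{-k/2})$, we approximate by zero. By Lemma~\ref{Lem:loop}-4) and the embedding $D(A^{3/4})\subset W^{1,4}(\Omega)$, the squared $L^2$-error there is at most $C2^{-k/4}$.

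These piecewise polynomials form a space of dimension $O(k^3)$ which does not depend on $n$ or $t$. Subtracting their means does not increase the error, since $z_x$ has mean zero. Their primitives then form a subspace of $V$ which satisfies \eqref{Hindsight} for some $k=O(\log(1/\tau))$. The bound on $M$ and $\mathfrak l$ follows from Theorem~\ref{Th:updates}.\hfill$\Box$

\end{appendix}

\end{document}
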